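# Quickest Change Detection Without Feedback: What Dependent Sensors Gain over Open-Loop Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection in a sensor network that has an observation-switching budget and no channel from the fusion center to the sensors. Each sensor may still adapt to its own data. We show that this helps even when the change alters the law of no individual sensor's data.

Suppose each sensor reads at most $k$ of $K$ features, with $k$ dividing $K$, and the change correlates the features of two unknown sensors at an unknown cyclic offset. Consider one-bit features with correlation $\rho>0$ and a budget that lets all sensors stay on. The optimal first-order delay without feedback is then exactly $\rho$ times the optimal delay with feedback plus $1-\rho$ times the optimal open-loop delay. We also determine the delay at every positive budget. The lower bound holds for general features, with $\rho$ their maximal correlation.

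For general networks with finitely many modes and hypotheses, we give a finite necessary and sufficient condition for feedback to be dispensable under all hypotheses at once. Necessity assumes that each post-change law is a nonsingular Gaussian or dominates a multiple of the product of its marginals.

Delays are in Lorden's sense. The converses cover fixed finite-state policies with one recurrence class, and arbitrary policies if the detector must keep its guarantees when restarted at any time.

## I. Introduction

In quickest change detection (QCD), the law of a data stream changes at an unknown time, and an alarm should follow soon afterwards while false alarms remain rare. When the mean time to a false alarm must be at least $\gamma$, the best delay typically grows like $(\log\gamma)/I$ for an information rate $I$ [2], [3]. If only part of the signal can be observed, $I$ depends on the sampling policy.

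Lau and Tay [1] posed this problem with a cost for switching between sampling actions. They were motivated by synchronized networks in which the fusion center cannot instruct the sensors. For such networks they took open-loop sampling to be the only option, and they optimized over open-loop policies with a finite window.

A sensor that receives no messages can nevertheless react to its own observations. This is plainly useful if the sensor can see the change. In the graph-signal application of [1], however, only the dependence between sensors changes. Each sensor then learns nothing about whether or where a change has occurred, and local adaptation appears pointless.

We show that it need not be. Correlated observations can hold two sensors in an informative pair of modes although neither knows that this is happening. For a model of a hidden link between sensors with one-bit features, we determine the best possible use of this effect. When the budget lets all sensors stay on, the optimal rates for feedback-free (ff), feedback (fb) and open-loop (ol) sampling satisfy

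$$
\frac1{I^{\rm ff}}=\frac{\rho}{I^{\rm fb}}+\frac{1-\rho}{I^{\rm ol}}. \tag{1}
$$

### A. Related Work

Earlier work falls into three groups.

In the first, one controller sees all the data. Veeravalli, Fellouris and Moustakides [4] attain, for each of finitely many hypotheses, the rate of its most informative action. Related results treat multiple streams [5], dependent channels [6], costly experiments [7] and bandit-based control [8]. In a network, these policies need feedback.

The second group concerns decentralized QCD. Sensors with local memory and no feedback can be asymptotically optimal when they are independent [9], also with on-off observation control [10]. These schemes rely on local likelihood ratios, which are identically one for a locally invisible change. Fellouris and Moustakides [11] note how widely independence is assumed in this literature. Their constraint is on communication to the fusion center, whereas ours is on what is sampled.

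The third group studies coordination from correlated data without communication [12], [14], [15]. The closest tools to ours are Witsenhausen's maximal-correlation bound [12] and its extension to adaptive measurements by Beigi and Gohari [13]. For two sensors that each read one of $K$ features, these bound the average probability of alignment by $1/K+\rho(1-1/K)$. We obtain the sharp bound $1/(K(1-\rho)+\rho)$, which has a different order in $K$ when $0<\rho<1$. We also use reverse hypercontractivity [16], [17], whose role as an obstruction to coordination is known from [15].

### B. Our Contributions

We assume finitely many hypotheses and sensor modes. To our knowledge, the optimal feedback-free rate has not previously been found for a locally invisible change where it exceeds the open-loop rate.

1. We reduce the first-order delay under a switching budget to a rate region (Theorem 1). The converse covers fixed finite-state policies with one recurrence class, and arbitrary policies with a restartable detector.
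2. Our main result bounds the rate of every feedback-free policy in the hidden-link model through the maximal correlation (Theorem 2). A simple hopping rule attains the bound at every positive budget when an indicator function attains the maximal correlation. This includes positively correlated one-bit features.
3. We construct locally invisible models with arbitrarily weak correlation in which open-loop sampling loses nearly the largest possible factor against feedback-free sampling (Proposition 4).
4. For nondegenerate post-change laws, we find the exact budget from which a feedback-free network matches feedback under all hypotheses simultaneously (Theorem 3).

Section II gives the model and Section III the rate region. Section IV solves the hidden-link problem, and Section V determines when feedback is unnecessary. Section VI evaluates the formulas, and Section VII concludes. The longer proofs are in the appendices.

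*Notations:* $D(P\|Q)$ is the Kullback–Leibler (KL) divergence, $\mathbb Z_K$ is the group of integers modulo $K$, and $\mathbf 1_E$ is an indicator. For a vector, $|\cdot|_1$ and $|\cdot|_2$ are the usual norms. For a random vector, $\|U\|^2=\mathbb E|U|_2^2$.

## II. Problem Formulation: Quickest Change Detection with Switching Costs and No Feedback

The signal is $X_t=(X_t^1,\dots,X_t^N)$, where the Euclidean vector $X_t^i$ is accessible only to sensor $i$. The $X_t$ are independent, with law $P_0$ for $t<\nu$ and law $P_m$ for $t\ge\nu$. Both $\nu\ge1$ and $m\in\{1,\dots,M\}$ are unknown. We write $\mathbb P_{\nu,m}$ for the resulting measure, and $\mathbb P_\infty$ if no change occurs.

Sensor $i$ has a finite set $\mathcal A_i$ of *modes*, each a measurable vector-valued function of its signal. An *action* is an element of $\mathcal A=\prod_i\mathcal A_i$. Under action $A_t$, sensor $i$ observes $Y_t^i=A_t^i(X_t^i)$ and reports it to the fusion center. Let $P_m^a$ be the law of $Y=(Y^1,\dots,Y^N)$ under $P_m$ and action $a$. We assume that, for all $m\ge1$ and $a\in\mathcal A$,

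$$
D_m(a):=D(P_m^a\|P_0^a)<\infty,\qquad D_m^*:=\max_aD_m(a)>0 .
$$

All parties share i.i.d. uniform variables $\omega_1,\omega_2,\dots$, independent of the signal. This *seed* plays the role of the schedule stored in advance in [1]. Stopping times refer to $\mathcal F_t=\sigma(\omega_s,Y_s:s\le t)$.

**Definition 1.** A policy $\pi$ chooses $A_t^i$ as a function of $\omega_1,\dots,\omega_t$ and of

- nothing else, if it is *open-loop* (ol);
- $Y_1^i,\dots,Y_{t-1}^i$, if it is *feedback-free* (ff);
- $Y_1,\dots,Y_{t-1}$, if it is a *feedback* policy (fb).

Feedback policies are the feedback-free policies of the network regarded as a single sensor.

Switching from $a$ to $b$ costs $\mathcal C[a,b]\in[0,\bar C]$. We use the criteria of [1], namely the average run length $\mathrm{ARL}=\mathbb E_\infty\tau$, Lorden's delay, and the average observation-switching cost:

$$
\mathrm{WADD}_m=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_{\nu,m}[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],
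$$

$$
\mathrm{AOSC}=\limsup_{n\to\infty}C_n(\pi),\qquad C_n(\pi)=\frac1n\sum_{t=2}^n\mathbb E_\infty\,\mathcal C[A_{t-1},A_t].
$$

The budget is $\mathrm{AOSC}\le\alpha$. The smallest feasible budget, $\alpha_0$, is the minimum mean cost of a cycle in $\mathcal A$, with loops allowed.

The AOSC ignores every finite initial period. A policy with unlimited memory could therefore overspend until a late deadline at which its test is truncated. We exclude this in either of two ways.

**Definition 2.** A policy is *finite-state* if $A_t^i=f_i(Z_{t-1}^i,\omega_t)$ and $Z_t^i=g_i(Z_{t-1}^i,\omega_t,Y_t^i)$, where the states range over finite sets and $Z_0$ is fixed. For open-loop policies, $g_i$ ignores $Y_t^i$. The policy is *unichain* if, in addition, exactly one recurrence class of the joint chain $Z_t$ is reachable under $\mathbb P_\infty$.

This class contains the finite-window policies with one recurrence class optimized in [1].

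The second option places no restriction on the policy. Sensors without feedback never learn of an alarm and cannot be reset, so it is natural to require that monitoring can resume from any history.

**Definition 3.** A *restartable detector* of level $\gamma$ with delays $(d_m)$ is a family of stopping times $\tau_s>s$, $s\ge0$, such that almost surely, for all $s,n,m$ and $\nu>s$,

$$
\mathbb P_\infty(\tau_s\le s+n\mid\mathcal F_s)\le \frac n\gamma,\qquad
\mathbb E_{\nu,m}[(\tau_s-\nu+1)^+\mid\mathcal F_{\nu-1}]\le d_m .
$$

## III. Asymptotic Properties of the GLR CuSum for General Policies

Let $\Lambda_m(j,t)=\sum_{l=j}^t\log\frac{dP_m^{A_l}}{dP_0^{A_l}}(Y_l)$. The generalized likelihood ratio (GLR) CuSum started at time $s$ is

$$
\tau_s=\inf\Big\{t>s:\ \max_m\max_{s<j\le t}\Lambda_m(j,t)\ge\log(M\gamma)\Big\}. \tag{2}
$$

Put $J_{m,n}(\pi)=\frac1n\sum_{t=1}^n\mathbb E_{1,m}D_m(A_t)$.

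**Definition 4.** For $\Pi\in\{\mathrm{ol},\mathrm{ff},\mathrm{fb}\}$, the *rate region* $\mathcal R^\Pi(\alpha)$ consists of the $r\in[0,\infty)^M$ with the following property. For every $\epsilon>0$ there are $n\ge1/\epsilon$ and a policy $\pi$ in $\Pi$ such that

$$
J_{m,n}(\pi)\ge r_m-\epsilon\ \text{ for all }m,\qquad C_n(\pi)\le\alpha+\epsilon .
$$

We set $I^\Pi(\alpha)=\max_{r\in\mathcal R^\Pi(\alpha)}\min_mr_m$.

The region is compact and closed under decreasing coordinates. Its link to detection delay rests on a standard change-of-measure bound, in the spirit of [3].

**Lemma 1.** Let $G\in\mathcal F_s$ have positive $\mathbb P_\infty$-probability, and let $\tau>s$ on $G$. If $\mathbb P_\infty(\tau\le s+n\mid G)\le q$ with $0<q\le1$, then $\hat\tau=\min(\tau,s+n)$ satisfies

$$
\mathbb E_{s+1,m}\Big[\sum_{t=s+1}^{\hat\tau}D_m(A_t)\,\Big|\,G\Big]\ge\mathbb P_{s+1,m}(\tau\le s+n\mid G)\log\frac1q-\log2 .
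$$

*Proof:* By the chain rule, the left side is the KL divergence between $\mathbb P_{s+1,m}(\cdot\mid G)$ and $\mathbb P_\infty(\cdot\mid G)$ on $\mathcal F_{\hat\tau}$. Apply data processing to the event $\{\tau\le s+n\}$ and bound the binary entropy by $\log2$. ∎

**Theorem 1.** Let $\Pi\in\{\mathrm{ol},\mathrm{ff},\mathrm{fb}\}$, $\alpha>\alpha_0$ and $r\in(0,\infty)^M$.

(a) Suppose $r\in\mathcal R^\Pi(\alpha)$ and $\epsilon>0$. There is a unichain policy in $\Pi$, independent of $\gamma$ and with $\mathrm{AOSC}\le\alpha$, for which the following holds for all large $\gamma$. The family (2) is a restartable detector of level $\gamma$ with delays $(1+\epsilon)(\log\gamma)/r_m$, and $\mathbb E_\infty\tau_0\ge\gamma$.

(b) Conversely, let $d_m(\gamma)\sim(\log\gamma)/r_m$. Then $r\in\mathcal R^\Pi(\alpha)$ in each of the following cases.

- (i) A fixed unichain policy in $\Pi$ with $\mathrm{AOSC}\le\alpha$ admits, for each large $\gamma$, a stopping time with $\mathrm{ARL}\ge\gamma$ and $\mathrm{WADD}_m\le d_m(\gamma)$ for all $m$.
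- (ii) For each large $\gamma$, some policy in $\Pi$ with $\mathrm{AOSC}\le\alpha$ admits a restartable detector of level $\gamma$ with delays $d_m(\gamma)$.

*Proof:* See Appendix A. ∎

In both formulations, then, the infimum of the coefficient of $\log\gamma$ in the worst-case delay is $1/I^\Pi(\alpha)$. It remains to evaluate $I^{\rm ff}$, which involves adaptive rules of unbounded length.

## IV. Optimal Feedback-Free Policy for a Hidden Link

### A. Signal Model and Main Result

Each of $N\ge2$ sensors has $K$ features $X^i(u)$, $u\in\mathbb Z_K$, for example frequency bins. A mode reads a subset of at most $k$ features, possibly empty. We assume $K=kL$ for an integer $L\ge2$. As in the experiments of [1], both activation and switching are charged:

$$
\mathcal C[a,b]=\sum_{i=1}^N\big(|b^i|+c\,|a^i\triangle b^i|\big),\qquad c\ge0 .
$$

Before the change, all features are i.i.d. with law $\mu$. Let $Q$ be a joint law with both marginals equal to $\mu$ and with $0<D_Q:=D(Q\|\mu\otimes\mu)<\infty$.

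A hypothesis is a triple $m=(i,j,\sigma)$ with $i<j$ and $\sigma\in\mathbb Z_K$. Under $P_m$, the pairs $(X^i(u),X^j(u+\sigma))$, $u\in\mathbb Z_K$, are i.i.d. with law $Q$. The remaining features are i.i.d. with law $\mu$ and independent of these pairs. Each sensor's signal therefore has the same law under all hypotheses, and

$$
D_m(a)=D_Q\,|(a^i+\sigma)\cap a^j| . \tag{3}
$$

For $(\xi,\xi')\sim Q$, define

$$
\rho=\sup_{f,g}\operatorname{corr}(f(\xi),g(\xi')),\qquad
\rho_{\rm b}=\sup_{E:\,0<\mu(E)<1}\operatorname{corr}(\mathbf 1_E(\xi),\mathbf 1_E(\xi')).
$$

Thus $\rho$ is the maximal correlation, and $\rho_{\rm b}\le\rho$. Finally, put

$$
\theta(x)=\frac1{x+(1-x)L}.
$$

**Theorem 2.** In the hidden-link model, let $\alpha>0$ and $\kappa=\min(k,\alpha/N)$. Then

$$
I^{\rm ol}(\alpha)=\frac{\kappa D_Q}{L},\qquad I^{\rm fb}(\alpha)=kD_Q,\qquad
\kappa D_Q\,\theta(\rho_{\rm b})\le I^{\rm ff}(\alpha)\le\kappa D_Q\,\theta(\rho).
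$$

In particular, if $\rho_{\rm b}=\rho$, then

$$
I^{\rm ff}(\alpha)=\frac{\kappa D_Q}{\rho+(1-\rho)L},
$$

and (1) holds for every $\alpha\ge Nk$.

*Proof:* See Appendix C, which combines Propositions 1 and 2 below. ∎

The equality $\rho_{\rm b}=\rho$ holds for positively correlated binary features, because every function of a bit is affine. It also holds on any finite alphabet if $\xi'$ copies $\xi$ with probability $\rho$ and is otherwise drawn independently. For unquantized Gaussian features with correlation $r\in(0,1)$, we have $\rho=r$ and $\rho_{\rm b}\ge\frac2\pi\arcsin r$, so in that case the theorem gives only bounds.

### B. Policy Design

Fix a set $E$ with $0<\mu(E)<1$ and a dwell time $h\ge1$. Write $\rho_E=\operatorname{corr}(\mathbf 1_E(\xi),\mathbf 1_E(\xi'))$.

**Algorithm 1 (data-driven hopping, run at every sensor).**

1. Place $k$ pointers in $\mathbb Z_K$, one in each residue class modulo $k$.
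2. Read the features under the pointers for $h$ steps.
3. Obtain from the seed a step $\zeta$, uniform on the subgroup $k\mathbb Z_K$ and common to all sensors.
4. Add $\zeta$ to each pointer whose latest sample lies in $E$. Return to step 2.

Aligned pointers see correlated samples, so they tend to move together and remain aligned. The effect resembles synchronization by common noise [21]. Long dwell times make switching cheap, as in the sluggish policies of [20].

**Proposition 1.** Under Algorithm 1, $\lim_nJ_{m,n}=kD_Q\theta(\rho_E)$ for every $m$, and $C_n\le Nk(1+2c/h)$.

*Proof:* Let $m=(i,j,\sigma)$. Pair each pointer $u$ of sensor $i$ with the pointer $v$ of sensor $j$ in the residue class of $u+\sigma$. Their mismatch $W=v-u-\sigma$ lies in $k\mathbb Z_K$, which has $L$ elements. By (3), $D_m(A_t)$ is $D_Q$ times the number of the $k$ pairs with $W=0$.

At a hop, $W$ is unchanged if both pointers move or neither does. If exactly one moves, $W$ becomes uniform on $k\mathbb Z_K$. Given the earlier hops, this happens with probability

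$$
\begin{cases}2\mu(E)(1-\mu(E)),&W\ne0,\\[2pt] 2\mu(E)(1-\mu(E))(1-\rho_E),&W=0.\end{cases}
$$

Thus $W$ is a Markov chain. For $\rho_E<1$ it is irreducible, and by detailed balance its stationary law is inversely proportional to these probabilities. The stationary mass at $0$ is

$$
\frac{(1-\rho_E)^{-1}}{(1-\rho_E)^{-1}+L-1}=\theta(\rho_E).
$$

For $\rho_E=1$ the chain is absorbed at $0$, and $\theta(1)=1$. The cost bound holds because each hop costs at most $2cNk$. ∎

### C. An Inequality for All Locally Adaptive Policies

The converse must cover sensors that remember everything, probe all offsets, and combine their samples in any way. We state it for arbitrary matchings of features. Here $k\le K$ need not divide $K$.

Consider two sensors that follow a feedback-free policy with the seed fixed. Let $\mathcal G_n^i$ be generated by the first $n$ observations of sensor $i$. For a permutation $\sigma$ of $\mathbb Z_K$, let $\mathbb E_\sigma$ denote expectation when the pairs $(X_t^1(u),X_t^2(\sigma u))$ are i.i.d. with law $Q$ over all $t$ and $u$.

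**Proposition 2.** Let $w$ be a distribution on permutations with $w\{\sigma:\sigma u=v\}\le\beta$ for all $u,v$. Let $U$ and $V$ be square-integrable random vectors in $[0,\infty)^K$, measurable with respect to $\mathcal G_n^1$ and $\mathcal G_n^2$ respectively, each with at most $k$ nonzero entries. Then

$$
\mathcal B(U,V):=\sum_\sigma w(\sigma)\,\mathbb E_\sigma\sum_uU(u)V(\sigma u)\le\frac{\beta k}{1-\rho+\rho k/K}\,\|U\|\,\|V\| . \tag{4}
$$

*Proof:* See Appendix B. ∎

We apply (4) to the indicator vectors of the sampled sets. The more general statement is what allows an induction. Any dependence between the sensors arose at earlier times when they read matched features. Its contribution is at most $\rho$ times a sum of expressions of the form $\mathcal B$, evaluated at vectors that measure the influence of those features.

Proposition 2 also gives a converse that needs neither finite memory nor restartability.

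**Proposition 3.** In the hidden-link model, take any feedback-free policy and any stopping time with $\mathrm{ARL}\ge\gamma$. For every positive integer $n<\gamma/2$ there are $\nu$ and $m$ such that

$$
\mathbb P_{\nu,m}(\tau<\nu+n\mid\tau\ge\nu)\le\frac{nkD_Q\theta(\rho)+\log2}{\log(\gamma/(2n))} .
$$

*Proof:* See Appendix C. ∎

Hence no feedback-free procedure detects every change within $(1-\epsilon)(\log\gamma)/(kD_Q\theta(\rho))$ steps with probability tending to one.

### D. Other Correlation Patterns

Take $N=2$, $k=1$ and zero costs, and let the hypotheses be any family of permutations. By the minimax theorem, $I^{\rm ol}=D_Q\min_w\max_{u,v}w\{\sigma:\sigma u=v\}$. Applying (4) with a minimizing $w$ gives

$$
I^{\rm ff}\le\frac{I^{\rm ol}}{1-\rho+\rho/K}.
$$

When $\rho_{\rm b}=\rho$, cyclic offsets therefore give the largest gain among all such families.

Outside this setting, weak correlation does not limit the gain. With zero costs, time sharing always gives $I^{\rm ol}\ge I^{\rm fb}/M$, so the next result is extremal.

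**Proposition 4.** Let $M\ge2$ and $\rho,\epsilon\in(0,1)$. There is a two-sensor model with finite alphabets, zero costs, unchanged marginals and post-change maximal correlation $\rho$ in which

$$
I^{\rm ol}=I^{\rm fb}/M,\qquad I^{\rm ff}\ge(1-\epsilon)I^{\rm fb}.
$$

*Proof:* See Appendix D. ∎

## V. When Feedback Is Unnecessary

We return to the general model of Section II. For $m,m'\in\{0,\dots,M\}$, write $m\sim_im'$ if every mode of sensor $i$ has the same output law under $P_m$ and $P_{m'}$.

**Definition 5.** A *perfect table* is a list of actions $(\phi_0,\dots,\phi_M)$ such that

- $\phi_m^i=\phi_{m'}^i$ whenever $m\sim_im'$, and
- $D_m(\phi_m)=D_m^*$ for every $m\ge1$.

Let $\mathcal A^\star$ be the set of entries $\phi_0$ of perfect tables. Let $\alpha^\star$ be the minimum mean cost of a cycle within $\mathcal A^\star$, with $\alpha^\star=\infty$ if $\mathcal A^\star$ is empty.

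Call $P_m$ *nondegenerate* if it is a Gaussian law with nonsingular covariance, or if $P_m\ge\eta\bigotimes_iP_m^i$ for some $\eta>0$, where $P_m^i$ is the law of $X^i$. The second condition holds for every strictly positive law on a finite product alphabet.

**Theorem 3.** Let $\alpha>\alpha_0$ be finite. If $\alpha\ge\alpha^\star$, then $(D_1^*,\dots,D_M^*)\in\mathcal R^{\rm ff}(\alpha)$. If $P_1,\dots,P_M$ are nondegenerate, the converse also holds.

*Proof:* See Appendix E. ∎

Under nondegeneracy, dependence can thus recover part of the value of feedback. All of it can be recovered only if a rule based on the local marginals already suffices.

**Corollary 1.** Let $\alpha>\alpha_0$.

(a) $\mathcal R^{\rm fb}(\alpha)=\prod_m[0,D_m^*]$.

(b) If the sensors are independent under each of $P_0,\dots,P_M$, then $\mathcal R^{\rm ff}(\alpha)=\mathcal R^{\rm fb}(\alpha)$.

(c) If no sensor's marginal changes and $P_1,\dots,P_M$ are nondegenerate, then $\mathcal R^{\rm ff}(\alpha)=\mathcal R^{\rm fb}(\alpha)$ if and only if $\mathcal R^{\rm ol}(\alpha)=\mathcal R^{\rm fb}(\alpha)$.

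*Proof:* Every region lies in $\prod_m[0,D_m^*]$. For independent sensors, $D_m$ is a sum of local divergences. Given any $a\in\mathcal A$, set $\phi_m^i=a^i$ if $m\sim_i0$. On each other class of $\sim_i$, choose one mode that maximizes the local divergence. This table is perfect, so $\alpha^\star=\alpha_0$. The case of a single sensor gives (a), and then (b) follows.

In (c), perfect tables are constant. A cycle in $\mathcal A^\star$ is then an open-loop policy that is optimal for every $m$. ∎

Part (a) extends the first-order rate of [4] to switching budgets. With Theorem 1 it gives a delay guarantee of the kind left open in [1], although for a different policy from the two-threshold rule proposed there.

Part (c) covers the Gaussian rogue-node laws of [1] when each node may switch itself on or off. Nondegeneracy cannot be dropped: the hidden-link model with $\rho_{\rm b}=1$ has $\mathcal A^\star=\emptyset$, yet $I^{\rm ff}=I^{\rm fb}$ for $\alpha\ge Nk$.

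## VI. Numerical Results

We evaluate Theorem 2 for one-bit sensors. The values come from the formula and are not simulations.

Suppose matched features are the signs of a common Gaussian source observed in independent Gaussian noise. Then $\rho=\frac2\pi\arcsin\frac{\mathrm{SNR}}{1+\mathrm{SNR}}$. Take $K=64$, $k=1$ and $\alpha\ge N$. The table lists optimal first-order delays as multiples of the optimal delay with feedback.

| SNR | $\rho$ | Open-loop | Feedback-free |
|---|---|---|---|
| 0 dB | 0.333 | 64 | 43.0 |
| 10 dB | 0.726 | 64 | 18.2 |
| 20 dB | 0.910 | 64 | 6.6 |
| 30 dB | 0.972 | 64 | 2.8 |

At high SNR, local hopping removes most of the open-loop penalty without any message reaching a sensor.

## VII. Conclusion and Future Work

Open-loop sampling can be far from optimal in a network without feedback, even when no sensor can see the change. For a hidden link whose maximal correlation is attained by an indicator, we found the optimal first-order delay at every positive budget. For general nondegenerate networks, we determined when feedback can be removed without loss under any hypothesis.

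Three questions remain open. We do not know the exact rate for unquantized Gaussian features, or when $k$ does not divide $K$. Also, for policies of unbounded memory with a single stopping time subject only to an ARL constraint, Proposition 3 bounds the delay achieved with high probability but does not give the sharp constant for its mean.

## Appendix A: Proof of Theorem 1

### Part (a)

Fix a small $\eta>0$. Take a policy and a horizon $n$ from Definition 4 with a tolerance $\epsilon'$ satisfying

$$
\epsilon'\big(1+(|\mathcal A|+2)\bar C\big)<\eta(\alpha-\alpha_0).
$$

Form a *frame* from these $n$ steps followed by $h=\lceil\eta n\rceil$ steps along a cheapest cycle. Repeat the frame, erasing all memory between frames. Including both junctions, the expected pre-change cost per frame is at most

$$
n(\alpha+\epsilon')+h\alpha_0+(|\mathcal A|+2)\bar C<(n+h)\alpha .
$$

The information per step under $P_m$ is $J_m'\ge n(r_m-\epsilon')/(n+h)$. For small $\eta$ and $\epsilon'$, this exceeds $r_m/(1+\epsilon)$.

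A frame uses finitely many decision rules, each a finite-valued measurable function of finitely many Euclidean variables. Under the mixture of the $M+1$ laws of its arguments, each rule agrees with a function of finitely quantized arguments outside a set of arbitrarily small probability. Replacing the rules in this way preserves both strict inequalities. The new policy is finite-state. It is unichain because its state is reset after every frame.

Under $\mathbb P_\infty$, let $R_t=\sum_m\sum_{j=s+1}^te^{\Lambda_m(j,t)}$. Then $R_t-M(t-s)$ is a martingale, and $R_{\tau_s}\ge M\gamma$. Optional stopping gives

$$
\gamma\,\mathbb P_\infty(\tau_s\le s+n'\mid\mathcal F_s)\le\mathbb E_\infty[\min(\tau_s-s,n')\mid\mathcal F_s]\le n'
$$

for every $n'$. If $\tau_0$ is almost surely finite, letting $n'\to\infty$ gives $\mathbb E_\infty\tau_0\ge\gamma$. Otherwise this bound is trivial.

A new frame begins within $n+h$ steps of the change. From then on, the increments of $\Lambda_m$ over frames are i.i.d., independent of $\mathcal F_{\nu-1}$, and have mean $(n+h)J_m'$. A random walk with finite positive drift $g$ passes level $b$ after $(1+o(1))b/g$ steps on average [22, Ch. 3]. The conditional delay is therefore at most $(1+o(1))(\log\gamma)/J_m'$, uniformly in $s$, $\nu$ and the history.

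### Part (b)

Put $n=\lceil\log^2\gamma\rceil$. By Markov's inequality, a delay of conditional mean at most $d_m(\gamma)$ exceeds $n$ with probability $o(1)$. So when $q=O(n/\gamma)$, the right side in Lemma 1 is at least some $b_\gamma\sim\log\gamma$.

*Case (i).* Truncating $\tau$ does not increase its delay, so we may assume that $\tau$ is bounded and $\mathbb E_\infty\tau\ge\gamma/2$.

Let $\mathcal Z$ be the recurrence class under $\mathbb P_\infty$. Since $P_m^a\ll P_0^a$, it is also closed for the chain driven by $P_m$. Take any recurrence class of the latter chain inside $\mathcal Z$. Let $z$ be one of its states, and let $g$ be the long-run average of $D_m(A_t)$ on that class.

Let $H$ bound the $\mathbb P_\infty$-mean time to the next visit to $z$ from every reachable state. Put $G_s=\{\tau>s,\ Z_s=z\}$. Splitting time at the visits to $z$ gives

$$
\mathbb E_\infty\tau\le H\Big(1+\sum_s\mathbb P_\infty(G_s)\Big).
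$$

Also $\sum_s\mathbb P_\infty(G_s\cap\{\tau\le s+n\})\le n$. Hence some $s$ satisfies

$$
\mathbb P_\infty(\tau\le s+n\mid G_s)\le\frac{n}{\gamma/(2H)-1}.
$$

Apply Lemma 1 with $G=G_s$. By the Poisson equation for a finite irreducible chain and optional stopping, its left side is at most $g\,d_m(\gamma)+O(1)$. Letting $\gamma\to\infty$ yields $g\ge r_m$.

This holds for every $m$ and every such class. The policy started from a fixed state of $\mathcal Z$ therefore has $\lim_TJ_{m,T}\ge r_m$ for all $m$. Its AOSC is unchanged because the policy is unichain. Thus $r\in\mathcal R^\Pi(\alpha)$.

*Case (ii).* Let $\hat\tau_s=\min(\tau_s,s+n)$. Lemma 1 applies to every $G\in\mathcal F_s$ of positive probability. Therefore, almost surely,

$$
\mathbb E_{s+1,m}\Big[\sum_{t=s+1}^{\hat\tau_s}\Big(D_m(A_t)-\frac{b_\gamma}{d_m}\Big)\,\Big|\,\mathcal F_s\Big]\ge0 . \tag{5}
$$

We have $\mathbb P_{1,m}\ll\mathbb P_\infty$ on $\mathcal F_s$. Moreover, the future given $\mathcal F_s$ has the same kernel under $\mathbb P_{1,m}$ and $\mathbb P_{s+1,m}$. So (5) also holds under $\mathbb P_{1,m}$.

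Set $S_0=0$ and $S_{j+1}=\hat\tau_{S_j}$. Sum (5) over the episodes with $S_j<T$. The last of them ends between $T$ and $T+n$, so

$$
TJ_{m,T}+nD_m^*\ge Tb_\gamma/d_m .
$$

Letting $T\to\infty$ and using $\mathrm{AOSC}\le\alpha$ shows that $(b_\gamma/d_m)_m\in\mathcal R^\Pi(\alpha)$. Now let $\gamma\to\infty$. ∎

## Appendix B: Proof of Proposition 2

Put $\delta=k/K$ and $\Theta=\beta k/(1-\rho+\rho\delta)$. Then

$$
\beta k\le\Theta\le\beta K,\qquad \Theta=\beta k+\rho\Theta(1-\delta). \tag{6}
$$

Write $\langle x,y\rangle_\sigma=\sum_ux(u)y(\sigma u)$. The law of each sensor's observations does not depend on $\sigma$, so neither do the local expectations below.

We use induction on $n$. For $n=0$ the vectors are deterministic, and

$$
\mathcal B(U,V)\le\beta|U|_1|V|_1\le\beta k\|U\|\|V\|.
$$

Now let $n\ge1$, and assume (4) for all smaller horizons. By homogeneity we may take $\|U\|=\|V\|=1$. Write $\bar U=\mathbb EU$ and $\bar V=\mathbb EV$.

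*Step 1: Local decompositions.* Given $\mathcal G_{t-1}^1$, the set $A_t^1$ is fixed. The increment $\mathbb E[U\mid\mathcal G_t^1]-\mathbb E[U\mid\mathcal G_{t-1}^1]$ is then a centered function of the independent variables $X_t^1(u)$, $u\in A_t^1$. Its Hoeffding–Efron–Stein decomposition [18] gives an orthogonal expansion

$$
U=\bar U+\sum_{t=1}^n\ \sum_{\emptyset\ne S\subseteq\mathbb Z_K}U_{t,S}.
$$

Here $U_{t,S}$ is a function of the local past and of $(X_t^1(u))_{u\in S}$. It vanishes unless $S\subseteq A_t^1$, and it integrates to zero in each variable $X_t^1(u)$, $u\in S$. Expand $V$ in the same way, and put

$$
e_{t,S}=\mathbb E\big[|U_{t,S}|_2^2\,\big|\,\mathcal G_{t-1}^1\big]^{1/2},\qquad
f_{t,S}=\mathbb E\big[|V_{t,S}|_2^2\,\big|\,\mathcal G_{t-1}^2\big]^{1/2}.
$$

*Step 2: Only matched terms contribute.* Under $\mathbb E_\sigma$, the signal at time $t$ is independent of the joint past $\mathcal H_{t-1}=\mathcal G_{t-1}^1\vee\mathcal G_{t-1}^2$.

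If $t\ne t'$, conditioning on the joint past before the later of the two times shows that $\mathbb E_\sigma\langle U_{t,S},V_{t',S'}\rangle_\sigma=0$. The same holds if $t=t'$ and $S'\ne\sigma S$. In that case one factor contains a variable whose partner is absent from the other, and integrating out this variable gives zero.

For $S'=\sigma S$, pick $u\in S$ and condition on $\mathcal H_{t-1}$ and on all pairs at time $t$ except $(X_t^1(u),X_t^2(\sigma u))$. Every coordinate of either factor is then a centered function of one member of this pair. The definition of $\rho$, followed by Cauchy–Schwarz over the coordinates and the other pairs, gives

$$
\mathbb E_\sigma[\langle U_{t,S},V_{t,\sigma S}\rangle_\sigma\mid\mathcal H_{t-1}]\le\rho\,e_{t,S}f_{t,\sigma S}.
$$

Consequently,

$$
\mathbb E_\sigma\langle U,V\rangle_\sigma\le\langle\bar U,\bar V\rangle_\sigma+\rho\sum_{t=1}^n\mathbb E_\sigma\sum_Se_{t,S}f_{t,\sigma S}. \tag{7}
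$$

*Step 3: The remainder has the original form.* Divide each variance component equally among its features, as in the Shapley allocation of variance [19]:

$$
U_t'(u)=\Big(\sum_{S\ni u}\frac{e_{t,S}^2}{|S|}\Big)^{1/2},\qquad
V_t'(v)=\Big(\sum_{S\ni v}\frac{f_{t,S}^2}{|S|}\Big)^{1/2}.
$$

These nonnegative vectors do not depend on $\sigma$. They are measurable with respect to $\mathcal G_{t-1}^1$ and $\mathcal G_{t-1}^2$, and are supported on $A_t^1$ and $A_t^2$. The induction hypothesis therefore applies to them. By Cauchy–Schwarz,

$$
\sum_Se_{t,S}f_{t,\sigma S}=\sum_u\sum_{S\ni u}\frac{e_{t,S}f_{t,\sigma S}}{|S|}\le\langle U_t',V_t'\rangle_\sigma .
$$

By orthogonality, $\sum_t\|U_t'\|^2=1-|\bar U|_2^2$, and likewise for $V$. Averaging (7) over $w$ now gives

$$
\begin{aligned}
\mathcal B(U,V)&\le\beta|\bar U|_1|\bar V|_1+\rho\sum_t\mathcal B(U_t',V_t')\\
&\le\beta|\bar U|_1|\bar V|_1+\rho\Theta\sqrt{(1-|\bar U|_2^2)(1-|\bar V|_2^2)} .
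\end{aligned} \tag{8}
$$

*Step 4: Closing the induction.* Let $x=|\bar U|_1/\sqrt K$ and $y=|\bar V|_1/\sqrt K$. Then $x\le|\bar U|_2$. Sparsity gives $|\bar U|_1\le\sqrt k\,\mathbb E|U|_2\le\sqrt k$, so $x\le\sqrt\delta$. The same bounds hold for $y$.

Since $\sqrt{(1-x^2)(1-y^2)}\le1-xy$, inequality (8) yields

$$
\mathcal B(U,V)\le\beta Kxy+\rho\Theta(1-xy).
$$

By (6), the right side is nondecreasing in $xy$ and equals $\Theta$ at $xy=\delta$. Hence $\mathcal B(U,V)\le\Theta$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 3

*Upper bounds.* Fix the seed, a time $t$, and sensors $i<j$. Apply Proposition 2 to the indicator vectors of $A_t^i$ and $A_t^j$, with $w$ uniform on the cyclic shifts. Then $\beta=1/K$, and the constant in (4) is $\theta(\rho)$.

Use $\|U\|\|V\|\le(\|U\|^2+\|V\|^2)/2$, and average over the seed and the pairs $i<j$. Each sensor's modes have the same law under $\mathbb P_{1,m}$ as under $\mathbb P_\infty$. By (3), we obtain

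$$
\frac1M\sum_m\mathbb E_{1,m}D_m(A_t)\le\frac{D_Q\theta(\rho)}N\sum_i\mathbb E_\infty|A_t^i| . \tag{9}
$$

The average of $\sum_i\mathbb E_\infty|A_t^i|$ over $t\le n$ is at most $\min(Nk,\ C_n+Nk/n)$. Hence $I^{\rm ff}(\alpha)\le\kappa D_Q\theta(\rho)$.

For an open-loop policy, the sampled sets are fixed by the seed, and

$$
\frac1K\sum_\sigma|(a^i+\sigma)\cap a^j|=\frac{|a^i||a^j|}K\le\frac{|a^i|+|a^j|}{2L}.
$$

The same averaging gives $I^{\rm ol}(\alpha)\le\kappa D_Q/L$.

*Lower bounds.* Run Algorithm 1 for the first $\lfloor n\kappa/k\rfloor$ of $n$ steps, and then switch all sensors off. By Proposition 1, as $n\to\infty$ every $J_{m,n}$ tends to $\kappa D_Q\theta(\rho_E)$, while $\limsup_nC_n\le N\kappa(1+2c/h)$. Letting $h\to\infty$ and optimizing over $E$ gives $I^{\rm ff}(\alpha)\ge\kappa D_Q\theta(\rho_{\rm b})$.

For open-loop sampling, use the seed to redraw every pointer independently and uniformly within its residue class at each hop. Each pair is then aligned with probability $1/L$, which gives $I^{\rm ol}(\alpha)\ge\kappa D_Q/L$.

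Finally, $D_m^*=kD_Q$ and $\alpha_0=0$, so Corollary 1(a) gives $I^{\rm fb}(\alpha)=kD_Q$. Setting $\kappa=k$ and $\rho_{\rm b}=\rho$ gives (1). ∎

*Proof of Proposition 3.* There is an $s$ with $\mathbb P_\infty(\tau>s)>0$ and $\mathbb P_\infty(\tau\le s+n\mid\tau>s)\le2n/\gamma$. Otherwise $\mathbb P_\infty(\tau>jn)\le(1-2n/\gamma)^j$ for all $j$, which would give $\mathbb E_\infty\tau\le\gamma/2$.

Given $\mathcal F_s$, the continuation of the policy is again feedback-free. The law of $\mathcal F_s$ under $\mathbb P_{s+1,m}$ does not depend on $m$. By (9), some $m$ therefore satisfies

$$
\mathbb E_{s+1,m}\Big[\sum_{t=s+1}^{s+n}D_m(A_t)\,\Big|\,\tau>s\Big]\le nkD_Q\theta(\rho).
$$

Apply Lemma 1 with $G=\{\tau>s\}$, and set $\nu=s+1$. ∎

## Appendix D: Proof of Proposition 4

Let $\mathcal T$ be the set of $M\times h$ matrices with entries $\pm1$. For $a,b\in\mathcal T$, let $\varphi(a,b)$ be the smallest $m$ that maximizes $\sum_la_{ml}b_{ml}$. Every $m$ is a value of $\varphi$.

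Each sensor's signal is an array of uniform signs indexed by $\mathcal T\times\mathcal T$, and different positions are independent. Under $P_0$ the two arrays are independent. Under $P_m$, their entries at position $(a,b)$ have correlation $\rho$ if $\varphi(a,b)=m$ and are independent otherwise. The marginals never change. The post-change maximal correlation is $\rho$ by tensorization [12].

Mode $a$ of sensor 1 reads row $a$, and mode $b$ of sensor 2 reads column $b$. These share only the position $(a,b)$. Hence

$$
D_m(a,b)=D_\rho\,\mathbf 1\{\varphi(a,b)=m\},
$$

where $D_\rho$ is the mutual information of two uniform signs with correlation $\rho$. Corollary 1(a) gives $I^{\rm fb}=D_\rho$. Since $\sum_mD_m(a,b)=D_\rho$, we have $I^{\rm ol}=D_\rho/M$.

For each $m$, fix $(a^{(m)},b^{(m)})$ with $\varphi(a^{(m)},b^{(m)})=m$. The sensors use this action $h$ times, and each records its own entry at that position. Each sensor then holds an $M\times h$ sign matrix, which it uses as its mode from then on.

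Under $P_m$, the normalized inner product of the two $m$-th rows tends to $\rho$ in probability as $h\to\infty$. Those of the other rows tend to zero. For large $h$, the final action therefore has $\varphi=m$ with probability at least $1-\epsilon$. Letting the horizon grow proves the claim. ∎

## Appendix E: Proof of Theorem 3

We first record a multi-party form of reverse hypercontractivity. The Gaussian case is taken from [17]. The other case follows the two-party results of [16] in spirit, and we give a direct proof.

**Lemma 2.** If $P$ is nondegenerate, there is a $p\in(0,1]$ with the following property. For any number of i.i.d. samples from $P$, and any events $E_i$ determined by the signals of sensor $i$,

$$
\mathbb P\Big(\bigcap_iE_i\Big)\ge\prod_i\mathbb P(E_i)^{1/p}.
$$

*Proof:* It suffices to show, for one sample and bounded $f_i\ge0$, that

$$
\mathbb E\prod_if_i(X^i)\ge\prod_i\big(\mathbb Ef_i(X^i)^p\big)^{1/p}. \tag{10}
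$$

Indeed, applying (10) to one time coordinate after another extends it to any number of samples with the same $p$.

Let $P$ be Gaussian with covariance $\Sigma$ and diagonal blocks $\Sigma_{ii}$. By [17, Theorem 1(ii)], (10) holds whenever $\Sigma\succeq p\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{NN})$. For nonsingular $\Sigma$, this is true for small $p$.

In the other case, write $P=\eta\bigotimes_iP^i+(1-\eta)P'$ with $\eta\le1/2$. Then $P'$ has the same marginals as $P$. Set

$$
B=2\Big(1+\frac N\eta+\log\frac1\eta\Big),\qquad p=\eta e^{-B},\qquad g(x)=\frac{x^p-1}p-\eta(x-1).
$$

We claim that, for all $x_i\ge0$,

$$
\log\Big(\eta+(1-\eta)\prod_ix_i\Big)\ge\sum_ig(x_i). \tag{11}
$$

Suppose first that all $x_i\ge e^{-B}$. The function $(1-\eta)u-g(e^u)$ and its derivative vanish at $0$. Its second derivative $\eta e^u-pe^{pu}$ is nonnegative for $u\ge-B$. So $g(x_i)\le(1-\eta)\log x_i$, and (11) follows from concavity of the logarithm.

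Suppose instead that some $x_i<e^{-B}$. Since $pB\le1$, we have $g(x_i)\le1-B/2$. For every $x\ge0$ we also have $g(x)\le2(\sqrt x-1)-\eta(x-1)\le1/\eta$. The right side of (11) is then at most $1-B/2+N/\eta=\log\eta$, which proves the claim.

If some $\mathbb Ef_i=0$, then (10) is trivial. Otherwise normalize so that $\mathbb Ef_i=1$. By Jensen's inequality and (11),

$$
\log\mathbb E_P\prod_if_i=\log\mathbb E_{P'}\Big[\eta+(1-\eta)\prod_if_i\Big]\ge\sum_i\frac{\mathbb Ef_i^p-1}p\ge\sum_i\frac{\log\mathbb Ef_i^p}p .
$$

This is (10). ∎

### Sufficiency

Choose a cyclic list of perfect tables whose entries $\phi_0$ form a cycle of mean cost $\alpha^\star$. During an initial period of fixed length, each sensor samples all its modes often enough to identify the true class of $\sim_i$ with error probability at most $\epsilon$. The sensors then step through the list together, each using the entry for its estimated class.

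This gives

$$
\liminf_nJ_{m,n}\ge(1-N\epsilon)D_m^*,\qquad \limsup_nC_n\le\alpha^\star+N\epsilon\bar C .
$$

Since $\epsilon$ is arbitrary, the claim follows.

### Necessity

Suppose $(D_1^*,\dots,D_M^*)\in\mathcal R^{\rm ff}(\alpha)$. Choose $p$ so that Lemma 2 holds for $P_1,\dots,P_M$. Choose $\Delta>0$ such that $D_m(a)<D_m^*$ implies $D_m(a)\le D_m^*-\Delta$. Fix $0<\lambda\le1/|\mathcal A|$, and take a policy and a horizon $n$ from Definition 4 with tolerance $\epsilon$.

For a seed $\omega$ and a time $t\le n$, let $q_m^i$ be the law of $A_t^i$ given $\omega$ when the signal is i.i.d. $P_m$, for $0\le m\le M$. Because the policy is feedback-free, $q_m^i=q_{m'}^i$ whenever $m\sim_im'$.

Call $(\omega,t)$ *good* if

$$
\mathbb P_{1,m}\big(D_m(A_t)<D_m^*\mid\omega\big)<\lambda^{N/p}\quad\text{for all }m\ge1 .
$$

For $t$ uniform on $\{1,\dots,n\}$, Markov's inequality shows that $(\omega,t)$ fails to be good with probability at most $M\epsilon/(\Delta\lambda^{N/p})$.

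Let $(\omega,t)$ be good, and let $a$ be any action with $q_0^i(a^i)\ge\lambda$ for all $i$. Set $\phi_m^i=a^i$ if $m\sim_i0$. On every other class of $\sim_i$, let $\phi_m^i$ be one most likely mode under $q_m^i$. Then $q_m^i(\phi_m^i)\ge\lambda$ for all $i$ and $m$.

Given $\omega$, the mode $A_t^i$ is a function of sensor $i$'s signals alone. Lemma 2 therefore gives

$$
\mathbb P_{1,m}(A_t=\phi_m\mid\omega)\ge\lambda^{N/p}.
$$

Since $(\omega,t)$ is good, $D_m(\phi_m)=D_m^*$. The table is thus perfect, and $a\in\mathcal A^\star$. Good pairs exist for small $\epsilon$, so $\mathcal A^\star$ is nonempty. Moreover,

$$
\frac1n\sum_{t=1}^n\mathbb P_\infty(A_t\notin\mathcal A^\star)\le\chi:=\lambda\sum_i|\mathcal A_i|+\frac{M\epsilon}{\Delta\lambda^{N/p}} .
$$

In the sequence $A_1,\dots,A_n$, replace each action outside $\mathcal A^\star$ by a fixed element of $\mathcal A^\star$. Each replacement changes the total cost by at most $2\bar C$. The resulting walk splits into cycles and a path with fewer than $|\mathcal A|$ transitions, so it costs at least $(n-|\mathcal A|)\alpha^\star$. As $n\ge1/\epsilon$,

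$$
\alpha+\epsilon\ge C_n\ge(1-|\mathcal A|\epsilon)\alpha^\star-2\bar C\chi .
$$

Letting $\epsilon\to0$ and then $\lambda\to0$ gives $\alpha\ge\alpha^\star$. ∎
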